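# Monotone Mean Field Type Control with Nondegenerate Noise Beyond the Convexity Horizon, and a Third Moment Threshold for the Master Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bensoussan, Tai and Yam solved the Bellman and master equations of mean field type control on $\mathbb R^n$, for costs of quadratic growth, on horizons short enough to keep the objective strongly convex. We study longer horizons when the noise is constant and nondegenerate and the mean field costs are Lasry–Lions monotone, with bounded mixed second derivatives. The individual costs have bounded Hessians and are coercive and uniformly convex in the control, but need not be convex in the state. For every horizon, the Bellman equation has a classical solution on measures with two moments, and the master equation has one on measures with three moments. Both are unique in a growth class.

The third moment cannot be lowered. In a smooth one-dimensional example with a unique optimal control, the master equation is solvable in this class on measures with $p\ge2$ moments if and only if $p\ge3$ or the strict convexity condition of Bensoussan, Tai and Yam holds. For $2\le p<3$, the linear functional derivative of the value function is locally Hölder continuous in time, before the terminal time, with exponent $(p-1)/2$. In the example, this exponent is optimal at generic measures once the convexity condition fails.

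## 1 Introduction

### 1.1 Background and Our Approach

In a mean field type control problem, the cost depends on the law of the controlled state. The value function $V(m,t)$ is expected to solve a Bellman equation on a space of probability measures, and its linear functional derivative $U(x,m,t)$ to solve the master equation.

There are two principal sources of global classical solutions. The first combines the monotonicity of Lasry and Lions [11] with nondegenerate noise and costs that are Lipschitz in the state; see Cardaliaguet, Delarue, Lasry and Lions [5] on the torus, and Chassagneux, Crisan and Delarue [6] on $\mathbb R^n$. The second uses convexity in the state and can accommodate quadratic growth; see [6], Gangbo and Mészáros [8], Gangbo, Mészáros, Mou and Zhang [9], and Bansil, Mészáros and Mou [1]. In both cases the optimal feedback is Lipschitz in the state, and on $\mathbb R^n$ the equations are solved on the whole Wasserstein space $\mathcal P_2$.

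Bensoussan, Tai and Yam [2] allow costs of quadratic growth which are only semiconvex. Their analysis rests on the condition

$$c_0:=\lambda-(c'_T+c'_h)_+T-(c'_l+c')_+\frac{T^2}{2}>0, \tag{1.1}$$

where $\lambda$ measures convexity in the control and the primed constants measure the defects of convexity in the state and in the measure. They solve the Bellman equation under (1.1). They solve the master equation under additional smoothness and a further restriction on $T$.

We ask how far these results extend when (1.1) fails. To rule out multiple optimal controls, we take the noise nondegenerate and the mean field costs Lasry–Lions monotone. Under the regularity and coercivity assumptions of Section 3.2, Theorem 5.1 shows, for every $T$, that:

* the Bellman equation is classically solvable on $\mathcal P_2$;
* the master equation is classically solvable on $\mathcal P_3$;
* for $m\in\mathcal P_p$ with $2\le p\le3$, the function $U(x,m,\cdot)$ is locally $\frac{p-1}2$-Hölder on $[0,T)$.

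Our main result, Theorem 6.1, shows that the last two statements cannot be improved. It concerns the problem

$$dX_s=v_s\,ds+dw(s),\qquad J(v)=\mathbb E\Big[\int_t^T\tfrac12v_s^2\,ds+h(X_T)\Big]+\frac\kappa2(\mathbb EX_T)^2 ,$$

with any $\kappa>0$ and a suitable smooth $h$ whose derivatives of order at least two are bounded. When $c_0\le0$, the time derivative of $U$ is infinite at a measure with a smooth positive density and with all moments of order less than three. Thus, for this problem, (1.1) is necessary and sufficient for classical solvability of the master equation on $\mathcal P_2$, while the Bellman equation needs no restriction on the horizon. Classical solutions are understood in the growth class of Definition 5.1.

The mechanism is as follows. Beyond the convexity horizon, the feedback develops viscous shock layers arbitrarily far from the origin. At distance $R$, a layer has height of order $R$, width $R^{-1}$ and speed $R$. When the initial time changes by $R^{-2}$, the expected destination of an agent in the layer changes by $R$. The mean of the population therefore responds to that agent at rate $R^3$.

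Loss of a uniform Hessian bound is known for a single viscous Hamilton–Jacobi equation. The closest work is that of Mooney, Wang, Xin and Yu [12] on the logarithm of the heat flow. They give an example in which the bound is lost exactly at the convexity horizon. They also prove quadratic and cubic upper bounds for the Hessian and for the time derivative of the gradient; see also Brigati and Pedrotti [4]. Mean field game systems with monotone, nonconvex costs of quadratic growth are studied in [14], so we do not claim the solvability of the optimality system as new. Mou and Zhang [13] show that monotone master equations with nonsmooth data may lack classical solutions. To our knowledge, the third moment threshold for smooth data and the sharp Hölder exponent are new.

Our existence proof follows the linearisation scheme of [5] and uses the duality argument of [11]. Two estimates replace the Lipschitz bound on the feedback: an interior parabolic estimate at the scale $(1+|x|)^{-1}$, and a martingale estimate which controls the linearised problem by second moments alone. Unlike [2], we do not treat degenerate noise or mean field costs that are not Lasry–Lions monotone.

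### 1.2 Organisation of the Article

Section 2 collects the calculus we need. Section 3 formulates the problem and constructs the optimal control. Section 4 studies the functional derivatives of the value function. Section 5 solves the Bellman and master equations, and Section 6 gives the examples. The more technical proofs are in the Appendix.

## 2 Calculus on Wasserstein Spaces

### 2.1 Functionals and Their Derivatives

Let $\mathcal P_p$ be the space of probability measures $m$ on $\mathbb R^n$ with $|m|_p:=(\int|x|^pdm)^{1/p}<\infty$. It is complete under the Wasserstein metric $W_p$. We write $\langle x\rangle=1+|x|$. The positive constants $C$ and $c$ may change from line to line.

A *linear functional derivative* of a continuous $\Psi:\mathcal P_p\to\mathbb R$ is a jointly continuous function $\frac{d\Psi}{d\nu}(m)(y)$, of order $O(\langle y\rangle^p)$ uniformly for $m$ in compact sets, such that

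$$\Psi(m')-\Psi(m)=\int_0^1\!\!\int\frac{d\Psi}{d\nu}\big(m+\theta(m'-m)\big)(y)\,d(m'-m)(y)\,d\theta. \tag{2.1}$$

We often use the fact that a continuous function of one variable with a continuous right derivative is $C^1$. In particular, (2.1) can be checked through one-sided derivatives along segments.

**Definition 2.1.** Let $q\ge2$. A continuous function $\Psi$ on $\mathcal P_q\times[0,T)$ belongs to $\mathcal C_q$ if $\psi=\frac{d\Psi}{d\nu}$ exists, the functions $\psi,D_y\psi,D_y^2\psi$ are continuous in $(m,t,y)$, and

$$\langle y\rangle|D_y\psi|+|D_y^2\psi|\le C\langle y\rangle^q$$

uniformly for $(m,t)$ in compact sets.

### 2.2 A Chain Rule

Let $w$ be a Wiener process in $\mathbb R^n$, let $\eta$ be an invertible matrix, and put $\mathcal A=\frac12\operatorname{tr}(\eta\eta^\top D^2)$. If $|b(s,x)|\le N\langle x\rangle$ and

$$dX_s=b(s,X_s)\,ds+\eta\,dw(s),\qquad s\in[t,T], \tag{2.2}$$

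then Grönwall's inequality gives

$$\sup_s\langle X_s\rangle\le C\Big(\langle X_t\rangle+\sup_s|w(s)-w(t)|\Big). \tag{2.3}$$

**Lemma 2.1.** *Let $\Psi\in\mathcal C_q$ and $t<T$, and suppose also that $b$ is continuous on $[t,T)\times\mathbb R^n$. Let $\mu_s$ be the law of $X_s$, with $\mu_t\in\mathcal P_q$. Then*

$$\lim_{\epsilon\downarrow0}\frac{\Psi(\mu_{t+\epsilon},t+\epsilon)-\Psi(\mu_t,t+\epsilon)}{\epsilon}=\int\big(\mathcal A+b(t,y)\cdot D\big)\frac{d\Psi}{d\nu}(\mu_t,t)(y)\,d\mu_t(y).$$

*Proof.* Put $\psi_{\theta\epsilon}=\frac{d\Psi}{d\nu}(\mu_t+\theta(\mu_{t+\epsilon}-\mu_t),t+\epsilon)$. By (2.1) and Itô's formula, applied conditionally on $X_t$, the numerator equals

$$\int_0^1\!\!\int_t^{t+\epsilon}\mathbb E\big[(\mathcal A+b\cdot D)\psi_{\theta\epsilon}(X_s)\big]\,ds\,d\theta .$$

The measures involved lie in a compact subset of $\mathcal P_q$. The integrand is therefore bounded by the integrable variable $C\sup_s\langle X_s\rangle^q$, and dominated convergence applies. ∎

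### 2.3 An Interior Estimate

Let $Q_r=[t,t+r^2)\times B_r(x)$. Suppose that $z$ is bounded, lies in the parabolic Sobolev spaces $W^{1,2}_{q,\mathrm{loc}}$ for all $q<\infty$, and solves $\partial_sz+\mathcal Az+b\cdot Dz=g$ in $Q_r$, where $r|b|\le N$. The interior $L^q$ estimate and the embedding theorem [10, Chapter IV, §10, and Lemma II.3.3] give, after scaling,

$$r\sup_{Q_{r/2}}|Dz|+r^{3/2}[Dz]_{1/2;Q_{r/2}}\le C(n,\eta,N)\Big(\operatorname*{osc}_{Q_r}z+r^2\sup_{Q_r}|g|\Big). \tag{2.4}$$

Here $[\cdot]_{1/2}$ is the parabolic Hölder seminorm. If $b$ and $g$ are Lipschitz in space, difference quotients show that (2.4) also applies to $\partial_iz$, with right-hand side $\partial_ig-\partial_ib\cdot Dz$.

## 3 Formulation and Characterisation of the Control Problem

### 3.1 Problem Formulation

Let $\xi$ have law $m\in\mathcal P_2$ and be independent of $w$. For a square integrable, progressively measurable control $v$, set $X_s=\xi+\int_t^sv_{s'}ds'+\eta(w(s)-w(t))$ and

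$$J(v)=\mathbb E\Big[\int_t^Tl(X_s,v_s)\,ds+h(X_T)\Big]+\int_t^TF(\mathcal L(X_s))\,ds+F_T(\mathcal L(X_T)).$$

The value function is $V(m,t)=\inf_vJ(v)$, and the Hamiltonian is $H(x,p)=\min_v\{l(x,v)+v\cdot p\}$.

To treat running and terminal costs together, put $F_s=F$ for $s<T$ and $\rho=ds+\delta_T$. Let $f_s(m,x)=\frac{dF_s}{d\nu}(m)(x)$, and let $K_s(m,x,\cdot)$ be the derivative of $f_s(\cdot,x)$. We choose the versions with $f_s(m,0)=0$ and $K_s(m,x,0)=K_s(m,0,y)=0$.

### 3.2 Assumptions

The following hold throughout, with $\lambda,\lambda_0>0$.

**A(i)** The constant matrix $\eta$ is invertible.

**A(ii)** The functions $l$ and $h$ are $C^2$ with bounded second derivatives, and $l_{vv}\ge\lambda I$.

**A(iii)** $l(x,v)\ge\lambda_0|v|^2-C\langle x\rangle$ and $h(x)\ge-C\langle x\rangle$.

**B(i)** The derivatives $f_s$ and $K_s$ exist on $\mathcal P_2$, and $K_s$ is symmetric in $(x,y)$. The derivatives $D_xK_s$ and $D_xD_yK_s$ are continuous, with $|D_xD_yK_s|\le c_F$.

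**B(ii)** $\iint K_s(m,x,y)\,d\sigma(x)d\sigma(y)\ge0$ for every $m$ and every finite signed measure $\sigma$ with finite first moment.

**B(iii)** $F_s(\delta_0)=0$ and $f_s(\delta_0,\cdot)=0$.

Assumption B(ii) is the Lasry–Lions condition in differential form. It makes $F_s$ convex along segments of measures. Under the smoothness assumed in [2], B(iii) is achieved by moving $F_s(\delta_0)+f_s(\delta_0,\cdot)$ into $l$ and $h$, and A(iii) refers to the costs so normalised. Some lower bound is needed, since $l=|v|^2/2$ and $h=-|x|^2/2$ give the value $-\infty$ for $T-t>1$.

The assumptions imply

$$F_s(m')\ge F_s(m)+\int f_s(m,\cdot)\,d(m'-m),\qquad \operatorname{Lip}f_s(m,\cdot)\le c_F|m|_1,\qquad 0\le F_s(m)\le c_F|m|_1^2. \tag{3.1}$$

Also, $H$ is $C^2$ with bounded second derivatives, and $cI\le-H_{pp}\le\lambda^{-1}I$.

### 3.3 The Problem with a Frozen Mean Field

Let $\mathcal B$ be the Banach space of Borel functions $\psi$ on $[0,T]\times\mathbb R^n$ with $\psi(s,0)=0$ and

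$$\|\psi\|:=\rho\text{-}\operatorname*{ess\,sup}_s\operatorname{Lip}\psi(s,\cdot)<\infty .$$

We write $\psi_k\rightharpoonup\psi$ if the norms are bounded and $\psi_k(\cdot,x)\to\psi(\cdot,x)$ weak-$*$ in $L^\infty(\rho)$ for every $x$. A diagonal argument over rational $x$ shows that closed balls are compact and metrisable for this convergence.

Call a function *regular* if it is continuous on $[0,T]\times\mathbb R^n$ and, for $t<T$, is locally Lipschitz in $t$ with two jointly continuous space derivatives. Functions *converge regularly* if they converge locally uniformly on $[0,T]\times\mathbb R^n$, and their first two space derivatives converge locally uniformly for $t<T$. The equations in this section are understood almost everywhere. Itô's formula holds for their regular solutions, by mollification in time.

Put $r(t,x)=\frac12\min\{\langle x\rangle^{-1},\sqrt{T-t}\}$. Let $\mathcal D_N$ be the set of continuous drifts on $[0,T)\times\mathbb R^n$ that are $C^1$ in $x$ and satisfy

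$$|b|\le N\langle x\rangle,\qquad|Db|\le N\langle x\rangle/r .$$

For these drifts, (2.2) has a unique strong solution, which we keep constant before the initial time. It has the following stability property.

**(S)** If $b_k,b\in\mathcal D_N$, $b_k\to b$ locally uniformly, $t_k\to t$, and the initial values converge in $L^2$, then the solutions converge in $L^2(\Omega;C([0,T];\mathbb R^n))$.

To see this, apply Grönwall's inequality pathwise on $[0,T-\delta]$, use linear growth on $[T-\delta,T]$, and use (2.3) for uniform integrability.

**Lemma 3.1 (Linear Equation).** *Let $b\in\mathcal D_N$ and $\psi\in\mathcal B$. With $X$ solving (2.2) from $X_t=x$, define*

$$z^b[\psi](t,x)=\mathbb E\int_{[t,T]}\psi(s,X_s)\,\rho(ds).$$

*This is the unique regular solution of polynomial growth of*

$$\partial_tz+\mathcal Az+b\cdot Dz+\psi=0,\qquad z(T,\cdot)=\psi(T,\cdot).$$

*Uniformly over $\mathcal D_N$,*

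$$|z|\le C\|\psi\|\langle x\rangle,\qquad|Dz|\le C\|\psi\|\langle x\rangle^2,\qquad|D^2z|\le\frac{C\|\psi\|\langle x\rangle^3}{\sqrt{T-t}}. \tag{3.2}$$

*If $b_k\to b$ as in (S) and $\psi_k\rightharpoonup\psi$, then $z^{b_k}[\psi_k]\to z^b[\psi]$ regularly.*

**Lemma 3.2 (Hamilton–Jacobi Equation).** *For $\phi\in\mathcal B$, the equation*

$$\partial_tu+\mathcal Au+H(x,Du)+\phi=0,\qquad u(T,\cdot)=h+\phi(T,\cdot) \tag{3.3}$$

*has a regular solution $u^\phi$ whose gradient has linear growth, and it is the only such solution on any interval $[t,T]$. Moreover:*

*(a) $|u^\phi|^{1/2}+|Du^\phi|\le C(\langle x\rangle+\|\phi\|)$. For $\|\phi\|$ bounded, $|D^2u^\phi|\le C\langle x\rangle^2/\sqrt{T-t}$, and $b^\phi:=H_p(x,Du^\phi)$ lies in a fixed $\mathcal D_N$.*

*(b) If $\phi_k\rightharpoonup\phi$, then $u^{\phi_k}\to u^\phi$ regularly.*

*(c) For every square integrable $\xi$ and every control $v$,*

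$$\mathbb E\Big[\int_t^Tl(X_s,v_s)ds+h(X_T)+\int_{[t,T]}\phi(s,X_s)\rho(ds)\Big]\ge\mathbb Eu^\phi(t,\xi)+\frac\lambda2\mathbb E\int_t^T|v_s-b^\phi(s,X_s)|^2ds,$$

*with equality for the feedback $b^\phi$.*

Both lemmas are proved in the Appendix. We abbreviate $z^{b^\phi}$ to $z^\phi$.

### 3.4 Existence and Uniqueness of the Optimal Control

A *flow* is a measurable family $\sigma=(\sigma_s)_{s\in[t,T]}$ of signed measures with $\|\sigma\|:=\sup_s\int\langle x\rangle\,d|\sigma_s|<\infty$. We write

$$(\psi,\sigma)=\int_{[t,T]}\int\psi(s,\cdot)\,d\sigma_s\,\rho(ds).$$

Let $\mu^\phi_{t,m}$ be the flow of laws of (2.2) with drift $b^\phi$ and initial law $m$. Then $(\psi,\mu^\phi_{t,m})=\int z^\phi[\psi](t,\cdot)\,dm$. Call $\phi$ an *equilibrium* for $(t,m)$ if

$$\phi(s,x)=1_{\{s\ge t\}}f_s\big(\mu^\phi_{t,m}(s),x\big). \tag{3.4}$$

**Proposition 3.3 (Existence and Uniqueness).** *Every $(t,m)\in[0,T]\times\mathcal P_2$ has exactly one equilibrium $\phi_{t,m}$, and its feedback gives the unique optimal control. Moreover $\|\phi_{t,m}\|\le C(1+|m|_2)$, the map $(t,m)\mapsto\phi_{t,m}$ is continuous for $\rightharpoonup$, and $V$ is continuous.*

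*Proof.* Let $\phi$ be an equilibrium with flow $\mu$. By (3.1) and Lemma 3.2(c), any control started from any law $m'\in\mathcal P_2$ satisfies

$$J(v)\ge\int u^\phi(t,\cdot)\,dm'+\int_{[t,T]}F_s(\mu_s)\rho(ds)-(\phi,\mu)+\frac\lambda2\mathbb E\int_t^T|v_s-b^\phi(s,X_s)|^2ds. \tag{3.5}$$

Equality holds for $m'=m$ and the feedback $b^\phi$. This feedback is thus the unique optimal control. It determines $\mu$, and hence $\phi$.

For existence, fix $R>0$. Map $\phi$ to the right-hand side of (3.4) multiplied by

$$\theta(\phi)=\min\big\{1,\,R/\sup\nolimits_s|\mu^\phi_{t,m}(s)|_2\big\}.$$

This map preserves the ball $\{\|\phi\|\le c_FR\}$, and it is continuous for $\rightharpoonup$ by Lemma 3.2(b) and (S). The Schauder–Tychonoff theorem gives a fixed point. That point is an equilibrium for the costs $\theta F_s$, so its feedback is optimal for those costs. Comparison with $v=0$, using A(iii) and (3.1), gives $\sup_s|\mu_s|_2\le C_0(1+|m|_2)$, with $C_0$ independent of $\theta$ and $R$. The choice $R=C_0(1+|m|_2)$ forces $\theta=1$ and gives the stated bound.

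If $(t_k,m_k)\to(t,m)$, then by (S) every limit point of $\phi_{t_k,m_k}$ satisfies (3.4), and so equals $\phi_{t,m}$. Continuity of $V$ follows from the equality case of (3.5). ∎

## 4 Regularities of the Value Function and its Functional Derivatives

Define $U(x,m,t)=u^{\phi_{t,m}}(t,x)$. By Section 3, $U$ is continuous on $\mathbb R^n\times\mathcal P_2\times[0,T]$, and so are $D_xU$ and $D_x^2U$ for $t<T$. Also,

$$|D_xU(x,m,t)|\le C(\langle x\rangle+|m|_2). \tag{4.1}$$

Inequality (3.5), used at $m$ and at $m'$, gives

$$\int U(\cdot,m,t)\,d(m'-m)\le V(m',t)-V(m,t)\le\int U(\cdot,m',t)\,d(m'-m).$$

Hence $\frac{dV}{d\nu}=U$, and Lemma 3.2(a) shows that $V\in\mathcal C_2$.

### 4.1 The Linearised Problem

Let $X$ solve (2.2) with drift $b^\phi$ and initial law $m$, and put $M=-H_{pp}(x,Du^\phi)$. Define the nonnegative symmetric form

$$\Gamma^\phi_{t,m}(\chi,\psi)=\mathbb E\int_t^T\big(M\,Dz^\phi[\chi]\cdot Dz^\phi[\psi]\big)(s,X_s)\,ds,\qquad\chi,\psi\in\mathcal B.$$

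Estimating this form by (3.2) would require four moments. The next lemma, proved in the Appendix, shows that two suffice.

**Lemma 4.1.** *The following hold, with constants uniform for $\|\phi\|$ and $|m|_2$ bounded.*

*(a) $u^{\phi+\chi}-u^\phi=z^{\bar b}[\chi]$, where $\bar b=\int_0^1H_p\big(x,(1-\theta)Du^\phi+\theta Du^{\phi+\chi}\big)d\theta$. For $\|\chi\|$ bounded, $\bar b$ lies in a fixed $\mathcal D_N$.*

*(b) $\Gamma^\phi_{t,m}(\psi,\psi)\le C\|\psi\|^2$. The quantity $\Gamma^\phi_{t,m}(\chi,\psi)$ is jointly sequentially continuous in $t$, in $m\in\mathcal P_2$, and in $\phi,\chi,\psi$ for $\rightharpoonup$.*

*(c) There is a linear map $G=G^\phi_{t,m}$ from $\mathcal B$ to flows such that, with $\Gamma=\Gamma^\phi_{t,m}$,*

$$(\psi,G\chi)=\Gamma(\chi,\psi),\qquad\|G\chi\|^2\le C\,\Gamma(\chi,\chi)\le C\|\chi\|^2. \tag{4.2}$$

*(d) $(\psi,\mu^{\phi+\chi}_{t,m}-\mu^\phi_{t,m})=-\int_0^1\Gamma^{\phi+\theta\chi}_{t,m}(\chi,\psi)\,d\theta$.*

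Property (4.2) is preserved when $G$ and $\Gamma$ are averaged over a segment of $\phi$'s. Let $k_s(x,y)$ be either $K_s(\mu_s,x,y)$, for a flow of laws $\mu$, or an average of such kernels. Define

$$(\mathcal K\sigma)(s,x)=1_{\{s\ge t\}}\int k_s(x,y)\,d\sigma_s(y).$$

By B(i) and B(ii), $\|\mathcal K\sigma\|\le c_F\|\sigma\|$, and the form $(\mathcal K\sigma,\sigma')$ is symmetric and nonnegative.

**Lemma 4.2.** *Let $G$ and a nonnegative symmetric form $\Gamma$ satisfy (4.2). For every flow $\pi$, the equation*

$$\chi=\mathcal K(\pi-G\chi) \tag{4.3}$$

*has a unique solution $\chi\in\mathcal B$, and $\|\chi\|\le C\|\pi\|$. If $\chi'$ is the solution for $\pi'$, then $(\chi,\pi')=(\chi',\pi)$.*

*Proof.* Let $\chi$ solve (4.3) and put $\sigma=\pi-G\chi$. Then $0\le(\mathcal K\sigma,\sigma)=(\chi,\pi)-\Gamma(\chi,\chi)$. Consequently

$$\|\chi\|\le C\|\pi\|+C\,\Gamma(\chi,\chi)^{1/2}\le C\|\pi\|+C\sqrt{\|\chi\|\|\pi\|}.$$

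This gives the bound and uniqueness. The same bound holds with $\theta\mathcal K$ in place of $\mathcal K$, for $\theta\in[0,1]$.

If $(I+\theta\mathcal KG)\chi=\psi$, then $\chi-\psi$ solves (4.3) with $\theta\mathcal K$ and $\pi=-G\psi$. Hence $\|\chi\|\le C\|\psi\|$, uniformly in $\theta$. By the method of continuity, $I+\mathcal KG$ is invertible on $\mathcal B$, which gives existence.

Finally, $(\chi,\pi')=(\mathcal K\sigma,\sigma')+\Gamma(\chi',\chi)$ with $\sigma'=\pi'-G\chi'$, and this expression is symmetric. ∎

To pass to limits, we use an equivalent form of (4.3): for every $x$ and every bounded Borel function $g$,

$$\int g(s)\chi(s,x)\,\rho(ds)=(\psi,\pi)-\Gamma(\chi,\psi),\qquad\psi(s,y):=1_{\{s\ge t\}}g(s)k_s(x,y). \tag{4.4}$$

### 4.2 The Second Linear Functional Derivative

**Proposition 4.3 (Differentiability of $U$ in the Measure).** *On $\mathcal P_2$, the derivative $\frac{dU}{d\nu}(x,m,t)(y)$ exists and has a version $\Lambda_{t,m}(x,y)$ that is symmetric in $(x,y)$. The functions $\Lambda,D_y\Lambda,D_y^2\Lambda$ are jointly continuous for $t<T$. For $|m|_2$ bounded,*

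$$|\Lambda|\le C\langle x\rangle\langle y\rangle,\qquad|D_y\Lambda|\le C\langle x\rangle\langle y\rangle^2,\qquad|D_y^2\Lambda|\le\frac{C\langle x\rangle\langle y\rangle^3}{\sqrt{T-t}}. \tag{4.5}$$

*In particular, $U(x,\cdot,\cdot)\in\mathcal C_p$ for every $p\ge3$.*

*Proof.* **Step 1. The candidate.** Let $\phi=\phi_{t,m}$ and $\mu=\mu^\phi_{t,m}$. Take $G=G^\phi_{t,m}$ and $k_s=K_s(\mu_s,\cdot,\cdot)$. Let $\chi_x$ solve (4.3) with $\pi=\mu^\phi_{t,\delta_x}$, so that $\|\chi_x\|\le C\langle x\rangle$. Define

$$\Lambda_{t,m}(x,y)=(\chi_x,\mu^\phi_{t,\delta_y})=z^\phi[\chi_x](t,y).$$

Lemma 4.2 gives symmetry, and (3.2) gives (4.5).

Let $(x_k,m_k,t_k)\to(x,m,t)$. The corresponding solutions of (4.3) are bounded in $\mathcal B$. By Proposition 3.3, (S) and Lemmas 3.1 and 4.1(b), each of their limit points satisfies (4.4) for the limiting data. They therefore converge to $\chi_x$, and Lemma 3.1 gives the asserted continuity.

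**Step 2. Identification.** Fix $m'\in\mathcal P_2$. Let $\phi_\epsilon$ and $\mu^\epsilon$ be the equilibrium and its flow for $m_\epsilon=m+\epsilon(m'-m)$. Put

$$\chi^\epsilon=\frac{\phi_\epsilon-\phi}{\epsilon},\qquad\pi^\epsilon=\mu^{\phi_\epsilon}_{t,m'}-\mu^{\phi_\epsilon}_{t,m}.$$

Then $\mu^\epsilon-\mu=\epsilon\pi^\epsilon+\mu^{\phi_\epsilon}_{t,m}-\mu^\phi_{t,m}$. By (3.4) and Lemma 4.1(d),

$$\chi^\epsilon=\mathcal K^\epsilon(\pi^\epsilon-G^\epsilon\chi^\epsilon).$$

Here $\mathcal K^\epsilon$ averages $K_s$ over the segment $[\mu_s,\mu^\epsilon_s]$, and $G^\epsilon$ averages $G_{t,m}$ over $[\phi,\phi_\epsilon]$.

By Lemma 4.2, $\chi^\epsilon$ is bounded. As in Step 1, $\chi^\epsilon\rightharpoonup\chi$, where $\chi$ solves (4.3) with $\pi=\mu^\phi_{t,m'}-\mu^\phi_{t,m}$. Lemmas 4.1(a), 3.1 and 4.2 now give

$$\frac{U(x,m_\epsilon,t)-U(x,m,t)}{\epsilon}\longrightarrow(\chi,\mu^\phi_{t,\delta_x})=(\chi_x,\pi)=\int\Lambda_{t,m}(x,y)\,d(m'-m)(y).\qquad∎$$

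## 5 Bellman and Master Equations

### 5.1 Classical Solutions

The Bellman equation is

$$-\partial_tV=\int\Big[\mathcal A\frac{dV}{d\nu}(m,t)(y)+H\Big(y,D\frac{dV}{d\nu}(m,t)(y)\Big)\Big]dm(y)+F(m), \tag{5.1}$$

with $V(m,T)=\int h\,dm+F_T(m)$. The master equation is

$$-\partial_tU=\mathcal A_xU+H(x,D_xU)+f_t(m,x)+\int\Big[\mathcal A_y+H_p\big(y,D_xU(y,m,t)\big)\cdot D_y\Big]\frac{dU}{d\nu}(x,m,t)(y)\,dm(y), \tag{5.2}$$

with $U(x,m,T)=h(x)+f_T(m,x)$. In [2], the two space arguments of $\frac{dU}{d\nu}$ appear in the opposite order. For the symmetric version $\Lambda$, the two forms agree.

**Definition 5.1.** Let $p\ge2$. A *classical solution of (5.2) on $\mathcal P_p$* is a continuous function $\widetilde U$ on $\mathbb R^n\times\mathcal P_p\times[0,T]$ with the prescribed terminal value, for which all terms of (5.2) exist and (5.2) holds at every point with $0\le t<T$. We also require that, for some finite $q\ge p$:

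1. $\widetilde U(x,\cdot,\cdot)\in\mathcal C_q$ for every $x$;
2. $D_x\widetilde U$ and $D_x^2\widetilde U$ are continuous on $\mathbb R^n\times\mathcal P_q\times[0,T)$;
3. $|D_x\widetilde U|\le C(\langle x\rangle+|m|_q)$.

A classical solution $\widetilde V$ of (5.1) is defined in the same way. The growth requirements are then that $\widetilde V\in\mathcal C_q$ and that $\widetilde U=\frac{d\widetilde V}{d\nu}$ satisfies condition 3.

The exponent $q$ may be arbitrarily large. In particular, any polynomial growth in $y$ is allowed for the derivatives in condition 1.

### 5.2 Solvability on an Arbitrary Horizon

**Theorem 5.1.** *Assume A(i)–A(iii) and B(i)–B(iii), and let $T>0$ be arbitrary.*

*(a) $V$ is the unique classical solution of (5.1) on $\mathcal P_2$.*

*(b) $U$ is a classical solution of (5.2) on $\mathcal P_p$ for every $p\ge3$. For every $p\ge2$, any classical solution on $\mathcal P_p$ coincides with $U$.*

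*(c) If $2\le p\le3$, $m\in\mathcal P_p$ and $x\in\mathbb R^n$, then $U(x,m,\cdot)$ is locally Hölder continuous on $[0,T)$ with exponent $(p-1)/2$.*

*Proof.* The uniqueness assertions are proved in the Appendix. Fix $(m,t)$ with $t<T$, and let $\phi=\phi_{t,m}$, $u=u^\phi$, $b=b^\phi$ and $\mu=\mu^\phi_{t,m}$. By the Markov property, $1_{[s,T]}\phi$ is the equilibrium for $(s,\mu_s)$. Therefore

$$U(x,\mu_s,s)=u(s,x),\qquad V(m,t)=\int_t^s\Big[\int l(y,b(s',y))\,d\mu_{s'}(y)+F(\mu_{s'})\Big]ds'+V(\mu_s,s). \tag{5.3}$$

(a) Combine the second identity with Lemma 2.1 for $V\in\mathcal C_2$. This gives (5.1) with the right time derivative. The right-hand side of (5.1) is continuous on $\mathcal P_2\times[0,T)$, so $V$ is $C^1$ in time. Condition 3 is (4.1).

(b) The function $\phi$ is continuous on $[t,T)\times\mathbb R^n$, so $u$ is $C^1$ in time there. By (5.3),

$$U(x,m,t+\epsilon)-U(x,m,t)=\big[u(t+\epsilon,x)-u(t,x)\big]-\big[U(x,\mu_{t+\epsilon},t+\epsilon)-U(x,m,t+\epsilon)\big]. \tag{5.4}$$

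Suppose that $U(x,\cdot,\cdot)\in\mathcal C_p$ for every $x$, and let $m\in\mathcal P_p$. Divide (5.4) by $\epsilon$, and use (3.3) for the first bracket and Lemma 2.1 for the second. We obtain (5.2) with the right time derivative, and its right-hand side is again continuous. Thus $U$ is a classical solution on $\mathcal P_p$. By Proposition 4.3, this applies whenever $p\ge3$.

(c) Let $t+\epsilon\le T'<T$. The first bracket in (5.4) is $O(\epsilon)$. By (2.1), the second is an average over $\theta\in[0,1]$ of

$$\int\mathbb E\big[\Lambda(x,X_{t+\epsilon})-\Lambda(x,y)\,\big|\,X_t=y\big]\,dm(y),$$

where $\Lambda$ is evaluated at time $t+\epsilon$ and at the measure $m+\theta(\mu_{t+\epsilon}-m)$. By (4.5) and (2.3), the integrand is $O(\langle y\rangle)$. By Itô's formula, it is also $O(\epsilon\langle y\rangle^3)$. The conclusion follows from

$$\min\{\langle y\rangle,\epsilon\langle y\rangle^3\}\le\epsilon^{(p-1)/2}\langle y\rangle^p.\qquad∎$$

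## 6 Failure of the Master Equation Below the Third Moment

### 6.1 The Examples

Fix any $\kappa>0$ and take

$$n=1,\qquad\eta=1,\qquad l(x,v)=\tfrac12v^2,\qquad F=0,\qquad F_T(m)=\frac\kappa2\Big(\int y\,dm(y)\Big)^2. \tag{6.1}$$

We assume:

**(H)** The function $h$ is smooth and even, its derivatives of order at least two are bounded, and $h'(y)\ge y$ for $y\ge0$.

Here $f_T(m,x)=\kappa x\int y\,dm$ and $K_T=\kappa xy$, so the assumptions of Section 3.2 hold. So do A(i)–A(vi), B(i)–B(v) and Assumptions 5.1 and 5.2 of [2], with $\lambda=1$, $c'_l=c'=c'_T=0$ and $c'_h=-\inf h''$. Condition (1.1) becomes $c'_hT<1$.

**Definition 6.1.** A number $\tau>0$ is *focal* for $h$ if there are $\delta\in(0,1)$ and $R_k\to\infty$ such that $h''\le-1/\tau$ on each interval $[(1-\delta)R_k,(1+\delta)R_k]$.

We give two functions satisfying (H).

**A cost for which the critical time is focal.** Let $0\le\varphi\le1$ be smooth, equal to $1$ on $[1,2]$, and supported in $[\frac12,4]$. Define $h_1$ by $h_1(0)=h_1'(0)=0$ and

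$$h_1''(y)=63-64\sum_{k\ge1}\varphi(16^{-k}|y|).$$

The summands have disjoint supports, so $c'_h=1$ and every $\tau\ge1$ is focal. For $0\le y\le8$ we have $h_1'(y)=63y$. For $\frac12 16^k\le y\le8\cdot16^k$, the equality $h_1''=63$ on $[\frac14 16^k,\frac12 16^k]$ gives $h_1'(y)\ge-y+16^{k+1}\ge y$.

**A real analytic cost.** Let $h_2(y)=(1+y^2)(2+\sin L)$, where $L=\log(1+y^2)$. With $s=y^2/(1+y^2)$,

$$h_2'=2y(2+\sin L+\cos L),\qquad h_2''=4+(2-4s)\sin L+(2+4s)\cos L .$$

Hence (H) holds, $c'_h=\sqrt{40}-4$, and every $\tau>1/c'_h$ is focal.

We state the lower bounds for differences in $x$, so that they are unaffected by adding a function of $(m,t)$ to $U$.

**Theorem 6.1 (Sharpness of the Moment and of the Hölder Exponent).** *Assume (6.1) and (H). Let $\tau\le T$ be focal, put $t=T-\tau$, and define*

$$\Delta_\epsilon(m;x,x')=\big|[U(x,m,t+\epsilon)-U(x',m,t+\epsilon)]-[U(x,m,t)-U(x',m,t)]\big| .$$

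*(a) There is a measure $m$ with a smooth positive density and with $m(\{|y|>R\})\le CR^{-3}$, such that*

$$\lim_{\epsilon\downarrow0}\frac{\Delta_\epsilon(m;x,x')}{\epsilon}=\infty\qquad\text{for all }x\ne x'.$$

*At this $(m,t)$, the drift part of the integrand in (5.2) is not $m$-integrable, except for at most one value of $x$.*

*(b) Let $2\le p<3$, and let $\omega>0$ satisfy $\omega(\epsilon)=o(\epsilon^{(p-1)/2})$ as $\epsilon\downarrow0$. For all $m$ in a dense $G_\delta$ subset of $\mathcal P_p$,*

$$\limsup_{\epsilon\downarrow0}\frac{\Delta_\epsilon(m;x,x')}{\omega(\epsilon)}=\infty\qquad\text{for all }x\ne x'.$$

**Corollary 6.2.** *Take (6.1) with $h=h_1$, so that (1.1) reads $T<1$. For every $T$, the optimal control is unique and the Bellman equation has a classical solution on $\mathcal P_2$. For $p\ge2$, the master equation has a classical solution on $\mathcal P_p$, in the sense of Definition 5.1, if and only if $T<1$ or $p\ge3$.*

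### 6.2 Representation of the Solution

For $\tau>0$ and $x,a\in\mathbb R$, put

$$\Theta(y)=h(y)+ay+\frac{(y-x)^2}{2\tau},\qquad\mathsf u(\tau,x,a)=-\log\int\frac{\exp(-\Theta(y))}{\sqrt{2\pi\tau}}\,dy .$$

Let $Y$ have density proportional to $\exp(-\Theta)$, with mean $\mathsf e(\tau,x,a)$ and variance $\mathsf v(\tau,x,a)>0$. Differentiation under the integral gives

$$\partial_a\mathsf u=\mathsf e,\quad\partial_x\mathsf u=\frac{x-\mathsf e}\tau,\quad\partial_a\mathsf e=-\mathsf v,\quad\partial_x\mathsf e=\frac{\mathsf v}\tau,\quad\partial_\tau\mathsf e=\frac{\operatorname{Cov}(Y,(Y-x)^2)}{2\tau^2}. \tag{6.2}$$

Completing the square shows that

$$Y\text{ has the same law at }(\tau,x+\tau a,a)\text{ as at }(\tau,x,0). \tag{6.3}$$

Every equilibrium has the form $a\psi$, where $\psi(s,y)=y1_{\{s=T\}}$. We use the Cole–Hopf transformation. By Lemma 3.2(c), $u^{a\psi}$ is bounded below, so $\exp(-u^{a\psi})$ is a bounded solution of the backward heat equation. Hence $u^{a\psi}(t,x)=\mathsf u(T-t,x,a)$.

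Differentiating in $a$ with Lemmas 4.1(a) and 3.1, we find that the expected terminal state $z^{a\psi}[\psi]$ equals $\mathsf e$. Therefore

$$U(x,m,T-\tau)=\mathsf u\big(\tau,x,a(\tau,m)\big),\qquad\text{where }a=a(\tau,m)\text{ solves }\ a=\kappa\int\mathsf e(\tau,y,a)\,dm(y). \tag{6.4}$$

The root is unique because $\mathsf e$ decreases in $a$. It is continuous on $(0,T]\times\mathcal P_2$ by Proposition 3.3. Implicit differentiation, justified by Lemma 6.3(i) below, gives

$$D_y\Lambda_{T-\tau,m}(x,y)=\frac{\kappa\,\mathsf e(\tau,x,a)\,\mathsf v(\tau,y,a)}{\tau\big(1+\kappa\int\mathsf v(\tau,\cdot,a)\,dm\big)},\qquad a=a(\tau,m). \tag{6.5}$$

**Lemma 6.3 (Shock Layers).** *Assume (H) and fix $\tau>0$. Statements (i) and (ii) hold uniformly for the time argument in $[\tau/2,\tau]$ and for $a$ in bounded sets.*

*(i) For all $x$,*

$$|\mathsf e|\le C\langle x\rangle,\qquad\mathsf v\le C\langle x\rangle^2,\qquad|\partial_\tau\mathsf e|+|\partial_x\mathsf v|\le C\langle x\rangle^3,\qquad|\partial_\tau^2\mathsf e|\le C\langle x\rangle^5 .$$

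*(ii) For $x\ge0$, we have $x-\mathsf e\ge cx-C$ and $-\partial_\tau\mathsf e\ge cx\,\mathsf v-C$.*

*(iii) If $\tau$ is focal, there are $\zeta_k\to\infty$ and $c>0$ such that $\mathsf v(\tau,x,0)\ge c\zeta_k^2$ on $I_k:=\{|x-\zeta_k|\le c/\zeta_k\}$.*

Its proof is in the Appendix. The sign in (ii) prevents cancellation between different layers.

### 6.3 Proof of Theorem 6.1

**Step 1. Reduction to a frozen mean field.** Let $m\in\mathcal P_2$ and $0<\epsilon<\tau/2$. Put $a=a(\tau,m)$, $a'=a(\tau-\epsilon,m)$ and

$$E_\epsilon(m)=\int\big[\mathsf e(\tau-\epsilon,y,a)-\mathsf e(\tau,y,a)\big]\,dm(y).$$

Subtract the equations for $a'$ and $a$, and use $\partial_a\mathsf e=-\mathsf v$. This yields

$$(1+\kappa S)(a'-a)=\kappa E_\epsilon(m),\qquad S=\int_0^1\!\!\int\mathsf v\big(\tau-\epsilon,y,a+\theta(a'-a)\big)\,dm(y)\,d\theta .$$

By Lemma 6.3(i), $0\le S\le C$ uniformly in $\epsilon$.

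For $x\ne x'$, the function $\mathsf u(\tau,x,a)-\mathsf u(\tau,x',a)$ is smooth in $(\tau,a)$. Its derivative in $a$ never vanishes, since $\mathsf e$ is strictly increasing in $x$. Hence

$$\Delta_\epsilon(m;x,x')\ge c\,|E_\epsilon(m)|-C\epsilon, \tag{6.6}$$

with constants depending on $m,x,x'$ but not on $\epsilon$.

**Step 2. Proof of (a).** Pass to a subsequence with $\zeta_1$ large and $\zeta_{k+1}\ge2\zeta_k$. Let $m^0$ be a probability measure which is the sum of a positive multiple of the standard Gaussian and of smooth bumps of mass $\zeta_k^{-3}$ supported in $I_k$. Its density is smooth and positive, and its tails are $O(R^{-3})$.

Put $a=\kappa\int\mathsf e(\tau,y,0)\,dm^0(y)$, and let $m$ be the translate of $m^0$ by $\tau a$. By (6.3), $a(\tau,m)=a$, and $\mathsf v(\tau,\cdot,a)\ge c\zeta_k^2$ on $I_k+\tau a$.

By Lemma 6.3, the quotient $[\mathsf e(\tau-\epsilon,y,a)-\mathsf e(\tau,y,a)]/\epsilon$ is at least $-C$ for $y\ge0$, and at least $-C\langle y\rangle^3$ for $y<0$. This lower bound is $m$-integrable, because the left tail of $m$ is Gaussian. Fatou's lemma and Lemma 6.3(ii) give, for some $k_0$,

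$$\liminf_{\epsilon\downarrow0}\frac{E_\epsilon(m)}{\epsilon}\ge\int-\partial_\tau\mathsf e(\tau,y,a)\,dm(y)\ge c\sum_{k\ge k_0}\zeta_k^{-3}\zeta_k^3-C=\infty .$$

The first assertion follows from (6.6).

The drift is $H_p=-(y-\mathsf e(\tau,y,a))/\tau$. By (6.5) and Lemma 6.3(ii), for large $k$,

$$|H_p\,D_y\Lambda|\ge c\,|\mathsf e(\tau,x,a)|\,\zeta_k^3\qquad\text{on }I_k+\tau a .$$

Since $\mathsf e(\tau,\cdot,a)$ has at most one zero, the second assertion follows.

**Step 3. Proof of (b).** For $N\in\mathbb N$, let $O_N$ be the set of $m\in\mathcal P_p$ such that

$$E_\epsilon(m)>N(\omega(\epsilon)+\epsilon)\quad\text{for some }\epsilon<\min\{1/N,\tau/2\}.$$

Each $E_\epsilon$ is continuous on $\mathcal P_p$, so $O_N$ is open. By (6.6) and Baire's theorem, it suffices to prove that $O_N$ is dense.

Fix a compactly supported probability measure $m^0$ and $\theta\in(0,1)$. For large $k$, put $\alpha_k=\theta\zeta_k^{-p}$, and let $a_k$ be the root of

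$$a=\kappa(1-\alpha_k)\int\mathsf e(\tau,y,a)\,dm^0(y)+\kappa\alpha_k\,\mathsf e(\tau,\zeta_k,0).$$

The right-hand side decreases in $a$, and its value at $a=0$ is bounded in $k$. Hence $(a_k)$ is bounded. Define

$$m_k=(1-\alpha_k)m^0+\alpha_k\,\delta_{\zeta_k+\tau a_k}.$$

Then $a(\tau,m_k)=a_k$ by (6.3), and $\limsup_kW_p^p(m_k,m^0)\le\theta$.

Take $\epsilon_k=\gamma\zeta_k^{-2}$, with $\gamma>0$ small and fixed. Taylor's formula and Lemma 6.3 give, for large $k$,

$$E_{\epsilon_k}(m_k)\ge\alpha_k\big(c\,\epsilon_k\zeta_k^3-C\epsilon_k^2\zeta_k^5\big)-C\epsilon_k\ge c'\theta\,\zeta_k^{1-p}-C\zeta_k^{-2},$$

where $c'>0$. Since $p<3$, this is eventually at least a positive constant times $\epsilon_k^{(p-1)/2}$. Thus $m_k\in O_N$ for large $k$. As $m^0$ and $\theta$ were arbitrary, $O_N$ is dense. ∎

### 6.4 Proof of Corollary 6.2

The assertions on the optimal control, on the Bellman equation and on $p\ge3$ follow from Proposition 3.3 and Theorem 5.1.

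Let $T\ge1$ and $p<3$. By Theorem 5.1(b), a classical solution on $\mathcal P_p$ would equal $U$. Theorem 6.1(a), with $\tau=1$, provides a measure in $\mathcal P_p$ at which $U$ has no finite right time derivative. So there is no such solution.

Let $T<1$. Then $\Theta''\ge1/T-1>0$ for all $\tau\le T$. By the moment inequality of Brascamp and Lieb [3, Theorem 5.1], the centred absolute moments of $Y$ of order at least one are bounded by those of a Gaussian with variance $(1/T-1)^{-1}$. Hence $\mathsf v$ and $\partial_x\mathsf v=\mathbb E(Y-\mathsf e)^3/\tau$ are bounded in $(x,a)$, locally uniformly in $\tau\in(0,T]$. By (6.5), $U(x,\cdot,\cdot)\in\mathcal C_p$ for all $p\ge2$, and the proof of Theorem 5.1(b) applies. ∎

**Remark 6.4.** Take $h=h_1$, $T>1$ and $2\le p<3$. Apply Theorem 6.1(b) at all rational $\tau\in[1,T]$, with $\omega(\epsilon)=\epsilon^{(p-1)/2}/(1+|\log\epsilon|)$. For generic $m\in\mathcal P_p$ and all $x\ne x'$, the function $U(x,m,\cdot)-U(x',m,\cdot)$ is then not Hölder of any exponent above $(p-1)/2$ on any subinterval of $[0,T-1]$.

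**Remark 6.5.** Corollary 6.2 holds in every dimension. Take $\eta=I$ and $l=|v|^2/2$, and let $h$ and $F_T$ depend only on the first coordinate. Then $U$ is the one-dimensional solution evaluated at $x_1$ and at the first marginal of $m$.

## 7 Appendix

### 7.1 Proof of Statements in Section 3

Fix $(t,x)$ with $t<T$, and put $r=r(t,x)$. On $Q_r$, the quantities $\langle y\rangle$, $T-s$ and $r(s,y)$ are comparable to their values at $(t,x)$. Thus, for $b\in\mathcal D_N$,

$$r|b|+r^2|Db|\le C\ \text{ on }Q_r,\qquad r^{-1}\le C\langle x\rangle(T-t)^{-1/2}. \tag{7.1}$$

#### 7.1.1 Proof of Lemma 3.1

Assume $\|\psi\|\le1$. The function $z$ is continuous by (S). By the strong Markov property, on each small cylinder it agrees with the $W^{1,2}_{q,\mathrm{loc}}$ solution of the Dirichlet problem with boundary values $z$. It therefore solves the equation.

From (2.2) and (2.3),

$$|z|\le C\langle x\rangle,\qquad|z(t,x)-\psi(T,x)|\le C\langle x\rangle\sqrt{T-t}. \tag{7.2}$$

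It follows that $\operatorname{osc}_{Q_r}z+r^2\sup_{Q_r}|\psi|\le C\langle x\rangle\sqrt{T-t}$. By (2.4) and (7.1), $|Dz|\le C\langle x\rangle^2$. Applying (2.4) to $\partial_iz$, we obtain

$$r|D^2z(t,x)|\le C\sup_{Q_r}\big(|Dz|+r^2|Db||Dz|+r^2\big)\le C\langle x\rangle^2 .$$

This proves (3.2), and the equation then shows that $z$ is regular. Uniqueness follows from Itô's formula.

The same applications of (2.4) bound the local Hölder norms of $Dz$ and $D^2z$. Together with (7.2), this makes the sequence $z^{b_k}[\psi_k]$ precompact for regular convergence. Any limit solves the limiting equation in distributions, hence almost everywhere. By uniqueness it equals $z^b[\psi]$. ∎

#### 7.1.2 Proof of Lemma 3.2

**Part 1. Verification and uniqueness.** Let $u$ be a regular solution whose gradient has linear growth. Apply Itô's formula to $u(s,X_s)$ and use

$$l(x,v)+v\cdot p-H(x,p)\ge\tfrac\lambda2|v-H_p(x,p)|^2,$$

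where both sides vanish at $v=H_p(x,p)$. The feedback $H_p(x,Du)$ is admissible, since it has linear growth and is locally Lipschitz in $x$ for $t<T$. This proves (c) and identifies $u$ with the value function of the frozen problem. Uniqueness follows.

**Part 2. Existence and estimates.** Choose $\phi_k\rightharpoonup\phi$ with smooth running and terminal parts and with $\|\phi_k\|\le\|\phi\|$. Let $u_k$ be the value function for $\phi_k$, with controls restricted to $|v|\le k$.

This problem has a compact control set, constant nondegenerate diffusion, and $C^2$ costs which, with their gradients, grow polynomially. By [7, Theorem VI.6.2] and verification, $u_k$ is a $C^{1,2}$ solution of its Bellman equation, continuous up to $T$.

Put $L=\langle x\rangle+\|\phi\|$. Starting from $x$, the zero control costs at most $CL^2$. By A(iii), any control costs at least $\frac{\lambda_0}2\mathbb E\int|v|^2ds-CL^2$. So only controls with $\mathbb E\int|v|^2ds\le CL^2$ matter. For these, $\mathbb E|X_T-x|^2\le CL^2(T-t)$. Using the same control from neighbouring initial points for the gradient bound, we get, uniformly in $k$,

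$$|u_k|\le CL^2,\qquad|Du_k|\le CL,\qquad|u_k(t,x)-u_k(T,x)|\le CL^2\sqrt{T-t}. \tag{7.3}$$

On each bounded set, the constraint $|v|\le k$ is thus inactive for large $k$, and $u_k$ solves (3.3) there with $\phi_k$. Differentiating,

$$\big(\partial_t+\mathcal A+H_p(x,Du_k)\cdot D\big)\partial_iu_k=-H_{x_i}(x,Du_k)-\partial_i\phi_k .$$

For $\|\phi\|$ bounded, the drift, the right-hand side and $\partial_iu_k$ are all $O(\langle x\rangle)$. Estimate (2.4) gives $|D^2u_k|\le C\langle x\rangle/r$, as well as local Hölder bounds for $D^2u_k$.

A subsequence therefore converges regularly to a solution, which satisfies (a) by (7.1) and (7.3). These estimates pass to $u^\phi$ and are uniform for $\|\phi\|$ bounded. Compactness and uniqueness then give (b). ∎

### 7.2 Proof of Statements in Section 4

#### 7.2.1 Proof of Lemma 4.1

(a) Subtract the two equations (3.3), and use Lemma 3.2(a) and the uniqueness in Lemma 3.1.

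(b) Itô's formula gives

$$\int_{[t,T]}\psi(s,X_s)\,\rho(ds)=z^\phi[\psi](t,X_t)+\int_t^TDz^\phi[\psi](s,X_s)\cdot\eta\,dw(s). \tag{7.4}$$

When $X_t=x$, the stochastic integral is square integrable by (3.2) and (2.3). Since $\eta$ is invertible,

$$\Gamma^\phi_{t,\delta_x}(\psi,\psi)\le C\operatorname{Var}\Big(\int_{[t,T]}\psi(s,X_s)\,\rho(ds)\Big)\le C\|\psi\|^2\langle x\rangle^2. \tag{7.5}$$

Integration against $m$ gives the bound.

Now let all the arguments of $\Gamma$ converge. For initial laws $\delta_{x_k}\to\delta_x$, convergence follows from Lemmas 3.1 and 3.2(b), from (S), and from domination by (3.2) and (2.3). So the functions $x\mapsto\Gamma^{\phi_k}_{t_k,\delta_x}(\chi_k,\psi_k)$ converge locally uniformly. By (7.5) they are uniformly $O(\langle x\rangle^2)$. Their integrals against $m_k$ therefore converge when $m_k\to m$ in $\mathcal P_2$.

(c) Define

$$Z_\chi=\int_t^T\big(\eta^{-1}M\,Dz^\phi[\chi]\big)(s,X_s)\cdot dw(s),\qquad(G\chi)_s(A)=\mathbb E\big[Z_\chi1_A(X_s)\big].$$

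Then $\mathbb EZ_\chi^2\le C\,\Gamma(\chi,\chi)$. The Cauchy–Schwarz inequality and (2.3) give the bound on $\|G\chi\|$. Multiplying (7.4) by $Z_\chi$ and taking expectations gives $(\psi,G\chi)=\Gamma(\chi,\psi)$.

(d) Let $X^\epsilon$ have drift $b^{\phi+\epsilon\chi}$ and start at $x$. Itô's formula for $z^\phi[\psi](s,X^\epsilon_s)$ gives

$$\big(z^{\phi+\epsilon\chi}[\psi]-z^\phi[\psi]\big)(t,x)=\mathbb E\int_t^T\big((b^{\phi+\epsilon\chi}-b^\phi)\cdot Dz^\phi[\psi]\big)(s,X^\epsilon_s)\,ds .$$

By (a) and Lemma 3.1, the quotient $(b^{\phi+\epsilon\chi}-b^\phi)/\epsilon$ has uniformly quadratic growth and converges locally uniformly to $-M\,Dz^\phi[\chi]$. The derivative at $\epsilon=0$ is thus $-\Gamma^\phi_{t,\delta_x}(\chi,\psi)$. Apply this at each point $\phi+\theta\chi$, and integrate in $\theta$ and against $m$. ∎

### 7.3 Proof of Statements in Section 5

#### 7.3.1 Uniqueness in Theorem 5.1

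Let $\widetilde U$ be a classical solution of (5.2), or the derivative of a classical solution $\widetilde V$ of (5.1). Let $q$ be as in Definition 5.1. By continuity and density, it suffices to identify the solution at compactly supported $m$.

**Step 1. A flow generated by $\widetilde U$.** Let $\mathcal S$ be the set of flows of probability measures with $\mu_t=m$ and

$$|\mu_s|_{2q}\le L\exp(L(s-t)),\qquad W_q(\mu_s,\mu_{s'})\le L'|s-s'|^{1/2}.$$

It is convex and compact in $C([t,T];\mathcal P_q)$. Send $\mu\in\mathcal S$ to the flow of laws of (2.2), started from $m$, with drift

$$\tilde b(s,x)=H_p\big(x,D_x\widetilde U(x,\mu_s,s)\big).$$

Condition 3 and Grönwall's inequality give $\|X_s\|_{L^{2q}}\le C(1+\int_t^s|\mu_{s'}|_{2q}\,ds')$, with $C$ independent of $L$. Taking first $L$ and then $L'$ large, we obtain a map of $\mathcal S$ into itself. It is continuous by the argument for (S). Schauder's theorem provides a fixed point $\mu$.

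**Step 2. The master equation.** Put $\tilde u(s,x)=\widetilde U(x,\mu_s,s)$ and $\phi(s,x)=1_{\{s\ge t\}}f_s(\mu_s,x)$. By Lemma 2.1 and (5.2), the right time derivative of $\tilde u$ is the continuous function $-\mathcal A\tilde u-H(x,D\tilde u)-\phi$.

So $\tilde u$ is a regular solution of (3.3) on $[t,T]$, and its gradient has linear growth. By Lemma 3.2, $\tilde u=u^\phi$. Then $\mu=\mu^\phi_{t,m}$, so $\phi=\phi_{t,m}$ and $\widetilde U(x,m,t)=U(x,m,t)$.

**Step 3. The Bellman equation.** Let $\mu$ be generated from $m$ by a continuous feedback $b$ of linear growth. Lemma 2.1 and (5.1) give

$$\frac{d^+}{ds}\widetilde V(\mu_s,s)\ge-\int l(y,b(s,y))\,d\mu_s(y)-F(\mu_s),$$

with equality for the flow of Step 1. Integration along that flow gives $\widetilde V(m,t)\ge V(m,t)$. Integration along the optimal flow gives the opposite inequality. ∎

### 7.4 Proof of Statements in Section 6

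#### 7.4.1 Proof of Lemma 6.3

Let $\beta=\sup h''\ge1$, so that $y\le h'(y)\le\beta y$ for $y\ge0$ and $h'(y)\le y$ for $y\le0$. Denote the time argument by $\tau'\in[\tau/2,\tau]$. For $x\ge0$, put

$$y_-=\frac{x}{1+\beta\tau'}-|a|-1,\qquad y_+=\frac{x}{1+\tau'}+|a|+1 .$$

Since $\Theta'(y)=h'(y)+a+(y-x)/\tau'$, we have $\Theta'\ge1$ on $[y_+,\infty)$ and $\Theta'\le-1$ on $(-\infty,y_-]$. Comparing the density with its translates gives

$$\mathbb P(Y>y_++s)\le\exp(-s),\qquad\mathbb P(Y<y_--s)\le\exp(-s),\qquad s\ge0. \tag{7.6}$$

**(i)** By (7.6), and by symmetry when $x<0$, we have $\mathbb E|Y|^j\le C_j\langle x\rangle^j$ for all $j$. Now use (6.2) and $\partial_x\mathsf v=\mathbb E(Y-\mathsf e)^3/\tau'$. For the last bound, $\partial_\tau^2\mathsf e$ is a combination, with bounded coefficients, of $\operatorname{Cov}(Y,(Y-x)^2)$ and the joint cumulant of $Y$, $(Y-x)^2$ and $(Y-x)^2$.

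**(ii)** Fix $\vartheta$ with $(1+\tau/2)^{-1}<\vartheta<1$, and put $Z=(Y-\vartheta x)_+$. By (7.6), $\mathbb EZ^2\le C\exp(-cx)$. In particular $\mathsf e\le\vartheta x+C$, which is the first inequality.

Let $Y'$ be an independent copy of $Y$. Since $Y\le\vartheta x+Z$,

$$\operatorname{Cov}(Y,(Y-x)^2)=\tfrac12\mathbb E\big[(Y-Y')^2(Y+Y'-2x)\big]\le-2(1-\vartheta)x\,\mathsf v+\mathbb E\big[(Y-Y')^2Z\big].$$

By the Cauchy–Schwarz inequality, the last term is at most $C\langle x\rangle^2\exp(-cx/2)\le C$. The second inequality now follows from (6.2).

**(iii)** Take $\tau'=\tau$ and $a=0$. The median of $Y$ is continuous in $x$ and vanishes at $x=0$. By (7.6), it lies in $[y_--1,y_++1]$. Hence it equals $R_k$ at some $x=\zeta_k$, with $cR_k\le\zeta_k\le CR_k$ for large $k$.

On $[(1-\delta)R_k,(1+\delta)R_k]$ we have $\Theta''\le0$, so the density of $Y$ is convex there. The average of a convex function over the middle half of an interval does not exceed its average over the whole interval. Therefore

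$$\mathbb P\big(|Y-R_k|\le\delta R_k/2\big)\le\tfrac12 .$$

A median minimises the mean absolute deviation. At $x=\zeta_k$, we thus obtain

$$\sqrt{\mathsf v}\ge\mathbb E|Y-\mathsf e|\ge\mathbb E|Y-R_k|\ge\delta R_k/4 .$$

The bound $|\partial_x\mathsf v|\le C\langle x\rangle^3$ extends this estimate, with a smaller constant, to $|x-\zeta_k|\le c/\zeta_k$. ∎
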